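# Exact asymptotics of the capacity-resolution trade-off in attractor neural networks storing multiple manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network of $N$ binary neurons can store $L=\alpha N$ place-cell maps of dimension $D$, each through $p$ fixed points. An approximate replica calculation by Battista and Monasson predicts that the maximal load decays as $(\log p)^{-D}$. We determine its true large-$p$ behaviour, prefactor included, for every $D\ge2$ and for place fields of volume $\phi_0$ whose radius is below a quarter of the side of the environment. In the plane, $\alpha_c\sim A(2)(\log p)^{1/4}(\phi_0p)^{-1/2}$, where $A(2)\simeq0.3165$ is given by an integral of Airy functions. For $D\ge3$, $\alpha_c\sim A(D)(\phi_0p)^{-2(D-1)/(3D-2)}$, where $A(D)$ is expressed through the energy of a membrane among Poisson obstacles. The results are proved for the binary network, with all neurons stable simultaneously.

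---

Place cells fire when an animal visits a particular region of its environment, and these regions are rearranged from one environment to the next. Continuous attractor networks account for this by storing several low-dimensional manifolds of activity patterns in one coupling matrix. The number of maps sustained by Hebbian couplings was computed in [1,2]. Battista and Monasson [3] asked how many maps optimal couplings can store when each map must contain $p$ prescribed fixed points, that is, must have resolution $\epsilon=p^{-1/D}$. Building on Gardner's theory [4], they obtained a replica formula at fixed $p$, followed by their main result, $\alpha_c\propto\phi_0^{-(D-1)}(\log p)^{-D}$.

This last step treats the stabilities within a map as Gaussian. That approximation misses the positions close to the edge of a place field, which turn out to control the capacity. For kernel classifiers, Paccolat, Spigler and Wyart [5] gave a scaling argument in which support vectors gather in a thin band around the decision boundary. Our exponent agrees with theirs for a kernel with a linear cusp. A scaling argument does not give the prefactor, nor show that one exists.

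In this Letter we obtain the full asymptotic equivalent. We use the model of [3]. In each of $L=\lfloor\alpha N\rfloor$ maps, $N$ centres $\mathbf r_i^\ell$ and $p$ positions $\hat{\mathbf r}^{\ell,\mu}$ are drawn independently and uniformly on the unit torus of dimension $D$. We set $\sigma_i^{\ell,\mu}=1$ if $|\hat{\mathbf r}^{\ell,\mu}-\mathbf r_i^\ell|<r_c$, and $0$ otherwise. The field volume is $\phi_0=V_Dr_c^D$, where $V_D$ is the volume of the unit ball. The maps are *storable* if some matrix $W$ satisfies

$$(2\sigma_i^{\ell,\mu}-1)\sum_{j\ne i}W_{ij}\sigma_j^{\ell,\mu}>0\qquad\text{for all }i,\ell,\mu. \tag{1}$$

Throughout, $D\ge2$, $d=D-1$ and $0<r_c<1/4$.

Consider one neuron in one map. Let $y_\mu=\pm1$ be its $p$ labels. Let $\Sigma$ be the covariance matrix of the $p$ activities of another neuron, given the positions, and let $z\sim\mathcal N(0,\Sigma)$. Define

$$E_p(m)=\min\{f^{\mathsf T}\Sigma^{-1}f:\ y_\mu(z_\mu+f_\mu+m)\ge0\ \ \forall\mu\},\qquad\delta_p=\min_m\mathbb E\,E_p(m). \tag{2}$$

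Our starting point is that the replica formula of [3] at zero margin is exact (Supplemental Material (SM), Sec. I).

**Theorem 1.** *Fix $p$ and put $\alpha_c(p)=1/\delta_p$. As $N\to\infty$, the probability that the maps are storable tends to $1$ if $\alpha<\alpha_c(p)$, and to $0$ if $\alpha>\alpha_c(p)$.*

At large $p$, a piece of the edge of the place field is described by the following *cell problem*. On $Q_0=[-\frac12,\frac12]^d$, let $B$ be Lévy's Brownian field, with $B(0)=0$ and $\mathbb E(B(z)-B(z'))^2=|z-z'|$. Let $\Pi$ be an independent Poisson process of obstacles $(z,s)\in Q_0\times\mathbb R$, of intensity $\lambda$. For a signed measure $\nu$ on $Q_0$ that annihilates polynomials of degree $\le D$, put

$$G\nu(z)=-\tfrac12\int|z-z'|\,d\nu(z'),\qquad\|\nu\|^2=\langle\nu,G\nu\rangle .$$

Minimize $\|\nu\|^2$ over such $\nu$ and over polynomials $P$ of degree $\le D$, subject to

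$$\operatorname{sgn}(s)\,(h(z)+s)\ge0\quad\text{for all }(z,s)\in\Pi,\qquad h=B+G\nu+P. \tag{3}$$

Let $e(\lambda)$ be the expected minimum. Our main result is the following (SM, Sec. II).

**Theorem 2.** *The limit $e_d=\lim_{\lambda\to\infty}\lambda^{-2d/(2d+1)}e(\lambda)$ exists in $(0,\infty)$.*

*(i) For $D=2$, as $p\to\infty$,*

$$\alpha_c(p)\sim\frac{3}{16\sqrt\pi\,J^{3/4}}\;\frac{(\log p)^{1/4}}{\sqrt{\phi_0\,p}},\qquad J=-\int_0^\infty\frac{\big(\mathrm{Ai}'(v^2)+v\,\mathrm{Ai}(v^2)\big)^2}{\mathrm{Ai}(v^2)\,\mathrm{Ai}'(v^2)}\,dv. \tag{4}$$

*(ii) For $D\ge3$, as $p\to\infty$, $\alpha_c(p)\sim A(D)\,(\phi_0p)^{-2d/(3d+1)}$, where*

$$\frac1{A(D)}=(3d+1)\Big(\frac{DV_D\,e_d}{2d+1}\Big)^{\frac{2d+1}{3d+1}}\Big(\frac{2V_d}{d\,V_D^2\,\Lambda_D}\Big)^{\frac d{3d+1}}, \tag{5}$$

$$\Lambda_D=\frac{(dV_d)^2}{DV_D}\,\frac{2^{D-3}(D+4)}{3(3D-4)}\;\mathrm{Beta}\Big(\frac D2-1,\,D-2\Big).$$

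Numerically, $J\simeq0.2319$, so the prefactor in (4) is $A(2)\simeq0.3165$.

The result comes from a balance between two costs. The first is the cost of making the input of the neuron cross zero with a steep slope $M$ at the edge of its field. The second is the cost of threading the remaining noise between the positions closest to that edge. It decreases with $M$ and is given by the cell problem. In the plane, the steep slope is cheaper by a logarithmic factor. Two thirds of this logarithm come from neurons whose fields nearly coincide with the given one, and one third from neurons whose fields are nearly tangent to it.

For $D=2$ the cell problem reduces to a taut string. Brownian taut strings in a strip of fixed width were studied in [6–8], and the law of their slope was found in [8]. We also go through the law of the slope. With Poisson obstacles it involves Airy functions.

Theorem 2 shows that the logarithmic law of [3] fails in the range considered here. In the plane $\alpha_c\propto\epsilon|\log\epsilon|^{1/4}$, so doubling the resolution asymptotically halves the number of maps. For comparison, Fig. 4 of [3] quotes the loads $0.05$ and $0.02$ at $p\simeq250$ and $2500$, with $\phi_0=0.3$. Formula (4) gives $0.056$ and $0.019$. This agreement is only indicative, since that field size lies outside our range. We do not treat $r_c\ge1/4$ or $D=1$, and we have no closed form for $e_d$ when $d\ge2$.

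---

# Supplemental Material

## I. Critical capacity at fixed $p$

The proof combines Gaussian comparison [9,10], Lindeberg replacement as used in [11,12], and the splitting into compressible and incompressible vectors of [13]. In this section constants may depend on $p$, $\alpha$ and auxiliary parameters, but not on $N$.

### A. Setting

Fix a neuron, and condition on the positions and on its labels. The inputs in map $\ell$ form a $p\times(N-1)$ matrix $A_\ell=\phi_0\mathbf 1\mathbf 1^{\mathsf T}+\Xi_\ell$. The columns of the $\Xi_\ell$ are independent, centred and bounded, with covariance $\Sigma_\ell$. The stacked matrix $\Xi$ has norm at most $C\sqrt N$, except with exponentially small probability.

Put $b_\ell=\|\Sigma_\ell^{-1}\|$, and let $\Delta$ be the least distance between two positions of map $\ell$. Then $b_\ell\le C/\Delta$. Indeed, as a function of the centre of the field, $\sum_\mu\lambda_\mu\sigma^\mu$ jumps by $\lambda_\mu$ across the sphere of radius $r_c$ about position $\mu$. Half of this sphere is at distance at least $c\Delta$ from the other spheres. Integrating along its normals shows that the variance is at least $c'\Delta\lambda_\mu^2$.

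Since $\mathbb P(\Delta<x)\le Cx^2$, we have $\mathbb Eb_\ell<\infty$, and $\max_\ell b_\ell\le N^{2/3}$ with probability tending to one. The function $\mathbb EE_p(m)$ is finite, convex and coercive. Let $m_*$ be a minimizer. Taking $f=-z$ and $m=0$ in (2) gives $\delta_p\le p$.

Call a map *good* if $b_\ell\le T$, and *bad* otherwise. The constant $T$ will be large.

### B. Two comparison tools

Let $\mathbf G$ be a standard Gaussian matrix and $g,h$ standard Gaussian vectors. Let $a,b$ range over compact convex subsets of fixed balls, and let $f$ be continuous and concave. The minimax theorem and Gordon's inequality [9,10] give

$$\mathbb E\min_a\max_b\,[a^{\mathsf T}\mathbf Gb+f(b)]\le\mathbb E\max_b\min_a\,[\,|b|\,g\cdot a+|a|\,h\cdot b+f(b)]+C. \tag{S1}$$

**Lemma 1.** *Let $\xi_{ij}\in\mathbb R^p$, $i,j\le CN$, be independent, centred and uniformly bounded. Let $\mathcal W$ be a set of tuples $(w_j)$ of matrices of fixed size, with $\sum_j\|w_j\|^2\le C$ and $\max_j\|w_j\|\le CN^{-1/2}\log N$. Let $f_i\ge0$ be independent of the $\xi_{ij}$, with uniformly bounded second and third derivatives and $\mathbb Ef_i(0)^2\le C$. Then*

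$$\mathbb E\inf_{\mathcal W}\sum_if_i\Big(\sum_jw_j\xi_{ij}\Big)$$

*changes by $o(N)$ when the $\xi_{ij}$ are replaced by Gaussian vectors with the same covariances.*

*Proof.* Replace $\mathcal W$ by a $1/N$-net, and the minimum by the free energy at inverse temperature $\log^2N$. This costs $o(N)$.

Since $|\nabla f_i|^2\le Cf_i$, the third derivatives of the free energy in $\xi_{ij}$ are at most $CN^{-3/2}\log^7N$ times the Gibbs average of $(1+f_i)^{3/2}$. By Chebyshev's association inequality, this average can only increase if term $i$ is removed from the Gibbs weight. The resulting measure is independent of the $\xi_{ij}$ with this $i$, so the average has bounded expectation. Replacing the $O(N^2)$ vectors one at a time therefore costs $O(N^{1/2}\log^7N)$. ∎

### C. Loads below the threshold

Let $\alpha\delta_p<1-4\eta$. Condition on positions that obey the bound on $\max b_\ell$ and the laws of large numbers used below. This event is common to all neurons. It then suffices to show that each neuron fails with probability $o(1/N)$.

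*Bad maps.* Reserve $\lfloor\eta N\rfloor$ columns. We claim that, for large $T$, the bad rows are linearly independent, and that some $v$ supported on the reserved columns satisfies

$$A_{\rm bad}v=0,\qquad\phi_0\textstyle\sum_jv_j=1,\qquad|v|\text{ as small as we wish}.$$

Work within the reserved columns and add the bad maps one at a time. Let $v_k$ be the current solution of least norm, so that $|v_0|\to0$. Let $P_k$ project orthogonally to $\mathbf 1$ and to the previous rows. Its rank is at least $\eta N/2$.

For the next map $\ell$ and a unit vector $u$, the quantity $|P_k\Xi_\ell^{\mathsf T}u|$ has mean square at least $\eta N/(2b_\ell)\ge cN^{1/3}$. Talagrand's convex concentration inequality and a net in $u$ give $A_\ell P_kA_\ell^{\mathsf T}\succeq c(N/b_\ell)I$, except with probability $e^{-N^c}$. Hence the new rows are independent of the old ones, and

$$|v_{k+1}|^2\le|v_k|^2+C\,\frac{b_\ell}N\,|\mathbf 1+\Xi_\ell v_k|^2 .$$

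The ratio $|\mathbf 1+\Xi_\ell v_k|^2/(1+|v_k|^2)$ is conditionally subexponential. The weights $b_\ell/N$ are at most $N^{-1/3}$, and their sum over bad maps is small for large $T$. An exponential moment bound on $\log(1+|v|^2)$ proves the claim, except with probability $e^{-N^c}$.

*An approximate solution.* Condition also on the bad maps. Let $\mathcal U$ be the space of vectors that are supported on the unreserved columns and are orthogonal to $\mathbf 1$ and to the bad rows. Then $\dim\mathcal U\ge(1-2\eta)N$. For $w=w_0+m_*v$ with $w_0\in\mathcal U$,

$$A_\ell w=\Xi_\ell w_0+m_*(\mathbf 1+\Xi_\ell v).$$

Make the unreserved columns Gaussian, and whiten each map by $\Sigma_\ell^{-1/2}$. The good constraints with margin $\kappa>0$ then read $\mathbf Gw_0\in\mathcal K$, for a polyhedron $\mathcal K$.

By (2) and the law of large numbers, $\operatorname{dist}^2(g,\mathcal K)\le(\alpha\delta_p+\eta)N$ with probability tending to one, provided $\kappa$ and $|v|$ are small. Because $\mathbb Eb_\ell<\infty$, how small they must be does not depend on $T$. Inequality (S1) gives

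$$\mathbb E\min_{w_0\in\mathcal U,\ |w_0|\le1}\operatorname{dist}(\mathbf Gw_0,\mathcal K)\le\mathbb E(\operatorname{dist}(g,\mathcal K)-|h|)_++C=o(\sqrt N),$$

where $h$ is standard Gaussian in $\mathcal U$. The minimizer of least norm has a rotation-invariant law in $\mathcal U$. So $\|w_0\|_\infty\le N^{-1/2}\log N$ with probability tending to one.

Now return to the binary inputs. Let $H$ be the minimum, over $w_0$ obeying these two norm bounds, of

$$\sum_{\text{good }\ell}\sum_\mu F\big(\kappa-y_{\ell\mu}(A_\ell w)_\mu\big),\qquad F(x)=\frac{x_+^4}{1+x^2}.$$

Lemma 1 gives $\mathbb EH=o(N)$. Resampling one map raises $H$ by at most the new loss of that map at the old minimizer. By symmetry, the change in $H$ has a bounded fourth moment. Burkholder's inequality then gives $\mathbb E|H-\mathbb EH|^4\le CN^2$.

Thus, for each $\varepsilon>0$ and with probability $1-O(N^{-2})$, some $w\in\ker A_{\rm bad}$ satisfies $|(\kappa/2-yA_{\rm good}w)_+|\le\varepsilon\sqrt N$.

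*An exact solution.* Suppose that no vector of $\ker A_{\rm bad}$ satisfies the good constraints strictly. By Gordan's alternative, there is a unit vector $\lambda\ge0$ with $A_{\rm good}^{\mathsf T}(y\lambda)\perp\ker A_{\rm bad}$. Testing against $w$ gives $\|\lambda\|_1\le2\varepsilon\sqrt N/\kappa$. Also $P\,\Xi_{\rm good}^{\mathsf T}(y\lambda)=0$, where $P$ projects onto $\ker A_{\rm bad}\cap\mathbf 1^\perp$.

For a fixed unit $\lambda$, the Hanson–Wright inequality gives $|P\,\Xi_{\rm good}^{\mathsf T}(y\lambda)|^2\ge N/(4T)$ with probability $1-e^{-cN}$. At any fixed mesh, the unit vectors with $\|\lambda\|_1\le2\varepsilon\sqrt N/\kappa$ have a net of size $e^{o_\varepsilon(1)N}$. So no such $\lambda$ exists when $\varepsilon$ is small.

Finally, add to the strict solution a small multiple of a vector that satisfies the bad constraints strictly. This gives (1) for the neuron.

### D. Loads above the threshold

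Let $\alpha\delta_p>1$, and let $\lambda\ge0$ be the multipliers of (2) at $m_*$, so that $f=\Sigma(y\lambda)$. Write $|x|_\Sigma^2=x^{\mathsf T}\Sigma x$. Optimality in $m$ gives $\mathbb E\sum_\mu y_\mu\lambda_\mu=0$. Complementary slackness then gives

$$-\mathbb E[y\lambda\cdot z]=\mathbb E|y\lambda|_\Sigma^2=\delta_p,\qquad\text{so}\qquad-\alpha\,\mathbb E[y\lambda\cdot z]>\big(\alpha\,\mathbb E|y\lambda|_\Sigma^2\big)^{1/2}.$$

Truncate $\lambda$, set it to zero on bad maps, and add small constants, depending on the label, on good maps. For large $T$ this preserves the zero mean and the strict inequality, and puts the entries on good maps in some interval $[2\kappa,1/(2\kappa)]$. An $o(1)$ adjustment makes the empirical sum $\sum y\lambda$ vanish exactly.

Apply (S1) to the whitened version of the set of vectors indexed by good rows,

$$\mathcal W=\Big\{\lambda:\ \kappa\le\sqrt N\lambda_{\ell\mu}\le1/\kappa,\ \ \textstyle\sum y\lambda=0\Big\}.$$

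By the law of large numbers, $\min_{\mathcal W}|\Xi^{\mathsf T}(y\lambda)|^2$ has expectation $o(N)$ for Gaussian columns. By Lemma 1 the same holds for binary columns. Since $\sum y\lambda=0$, every unit solution $w$ of (1) must satisfy $\|A_{\rm good}w\|_1=o(N)$.

It remains to show that $\|\Xi_{\rm good}w+m\mathbf 1\|_1\ge cN$ for all unit $w$ and all $m$, with probability tending to one. We may assume $|m|\le C$.

For fixed $(w,m)$, the Paley–Zygmund inequality in each map gives the bound with probability $1-e^{-cN}$. A net extends it to all $w$ within distance $\rho$ of a $\rho N$-sparse vector, for small $\rho$.

Any other $w$ has at least $cN$ coordinates of order $N^{-1/2}$. By the central limit theorem, $\mathbb E\exp(-\|\Xi_\ell w+m\mathbf 1\|_1/\varepsilon)\le(C\varepsilon)^p$ for good $\ell$ and large $N$. As $\alpha p>1$, there are at least $(1+c)N$ good rows. The norm is therefore below $C'\varepsilon N$ with probability at most $e^{C'N}(C\varepsilon)^{(1+c)N}$. For small $\varepsilon$ this beats an $\varepsilon$-net of size $(C/\varepsilon)^N$. Theorem 1 follows. ∎

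## II. Large-$p$ behaviour of the critical capacity

### A. Notation

Rescale lengths so that $r_c=1$, and centre the field of the neuron at the origin. The torus $\mathbb T$ now has side greater than $4$. Fix a small $t_0>0$ such that the side exceeds $4+4t_0$.

Let $\Phi$ be the indicator of the unit ball, $\mathbb S$ the unit sphere, and $\Gamma=\Phi*\Phi$. As a radial function,

$$\Gamma'(\rho)=-V_d(1-\rho^2/4)_+^{d/2}.$$

Write $x=(1-t)\theta$ with $\theta\in\mathbb S$, and $y(x)=\operatorname{sgn}t$. Let $L_0^2$ be the space of mean-zero functions in $L^2(\mathbb T)$, and let $Z$ be the convolution of $\Phi$ with white noise on $L_0^2$. Then

$$E_p(m)=\min\{\|u\|^2:\ u\in L_0^2,\ \ y\,(Z+\Phi*u+m)\ge0\text{ at the sample points}\}.$$

We replace the sample by a Poisson process with mean number of points $p\pm p^{2/3}$. Its intensity is $n\sim\phi_0p/V_D$. This is legitimate because the cost increases with the sample, and because our lower bound holds sample by sample, for all $m$, and has a polynomially bounded second moment.

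Put $\varsigma^2=2V_d$ and $\gamma=2d/(2d+1)$. Let $\Lambda=\Lambda_D$ for $D\ge3$, and $\Lambda=\frac3{2\pi}\log p$ for $D=2$. For $x>0$ define

$$K(x)=\min_{M>0}\Big\{\frac{M^2}\Lambda+|\mathbb S|\,x\Big(\frac{\varsigma n}M\Big)^\gamma\Big\}=(3d+1)\Big(\frac{|\mathbb S|x}{2d+1}\Big)^{\frac{2d+1}{3d+1}}\Big(\frac{\varsigma^2n^2}{d\Lambda}\Big)^{\frac d{3d+1}}, \tag{S2}$$

and write $K=K(1)$. We shall prove that $e_d$ exists and that $\delta_p\sim K(e_d)$.

We use a slope $M$ with $M^2\asymp\Lambda K$, and a length $a\asymp K^{-1/d}$. They are tied to a fixed cell intensity $\lambda\ge1$ by

$$\lambda=\varsigma n\,a^{d+1/2}/M. \tag{S3}$$

Note that $M\sqrt a\to\infty$. For $D=2$, also $\log(1/a)\sim\frac12\log p$. All $o(\cdot)$ terms refer to $p\to\infty$ with the other parameters fixed.

### B. Inputs that the couplings can produce

Let $\mathcal H=H^{(D+1)/2}(\mathbb R^D)$.

**Lemma 2.** *For $0<b\le t_0$ there is a linear map $X_b:\mathcal H\to L_0^2$ such that $\Phi*X_bg=g$ on $\{|x|\le1+t_0\}$, and*

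$$\|X_bg\|\le C\|g\|_{\mathcal H},\qquad\|\Phi*X_bg\|_\infty\le C\big(\sqrt b\,\|g\|_{\mathcal H}+b^{-D}\|g\|_2\big).$$

*Proof.* A set $\mathcal T\subset\mathbb R^D$ is *thick* if it fills a fixed positive fraction of every cube of some fixed size. The Logvinenko–Sereda theorem [14] states that then $\int|\hat f|^2\le C\int_{\mathcal T}|\hat f|^2$ for all $f$ supported in a fixed ball.

By the asymptotics of Bessel functions, $\{k:|\hat\Phi(k)|^2\ge c(1+|k|)^{-D-1}\}$ is thick. Let $\varrho_b$ be a mollifier of radius $b$, and let $f$ be smooth and supported in $\{|x|\le1+2t_0\}$. Apply the theorem to $\varrho_b*f$ and integrate against $b^Ddb$ over $(0,1)$. Since $\int_0^1|\hat\varrho_b(k)|^2b^Ddb\asymp(1+|k|)^{-D-1}$, we get $\|f\|_{\mathcal H^*}\le C\|\Phi*f\|$.

By duality, there is a bounded linear map $g\mapsto Xg$ with $Xg$ supported in $\{|x|\le2+2t_0\}$ and $\Phi*Xg=g$ on $\{|x|\le1+2t_0\}$. Make $Xg$ mean-zero by adding a constant on the rest of the torus. Then take

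$$X_bg=Xg-\varrho_b*Xg+X(\varrho_b*g),$$

and use $\|\Phi-\varrho_b*\Phi\|\le C\sqrt b$. ∎

Let $w(c)=(dV_d/|\mathbb S|)(1-c^2)^{(d-2)/2}\mathbf 1_{|c|<1}$ be the density of one coordinate on $\mathbb S$. Put $c(\rho,R)=(\rho^2+R^2-1)/(2\rho R)$. For radial $u$ on $\mathbb R^D$,

$$(\Phi*u)(R)=|\mathbb S|\int u(\rho)\rho^d\int_{c(\rho,R)}^\infty w(c')\,dc'\,d\rho,\qquad-(\Phi*u)'(R)=\langle u,k_R\rangle, \tag{S4}$$

where $k_R=w(c)\,\partial_Rc$. In particular,

$$k:=k_1=w(\rho/2)\,\frac{1-\rho^2/2}\rho=-\frac{\Delta\Gamma}{|\mathbb S|}.$$

For $D\ge3$, the substitution $x=\rho^2/4$ gives $\|k\|^2=\Lambda_D$. By the divergence theorem, $\Phi*k(x)$ is the average of $\theta'\cdot\nabla\Gamma(x-\theta')$ over $\theta'\in\mathbb S$. So, for $D\ge3$, this function is $C^1$ near $\mathbb S$, and

$$\Lambda_D=\operatorname{avg}_{\theta,\theta'}\mathcal Q(\theta,\theta'),\qquad\mathcal Q(\theta,\theta')=-\theta^{\mathsf T}\nabla^2\Gamma(\theta-\theta')\,\theta'. \tag{S5}$$

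**Lemma 3.** *There are $u_1\in L_0^2$ and $m_1<0$ such that $\|u_1\|^2\sim1/\Lambda$, the function $\Phi*u_1+m_1$ vanishes on $\mathbb S$, and $\psi=y(\Phi*u_1+m_1)$ satisfies*

- *$\psi\ge|t|$ for $|t|\le a$;*
- *$\psi\ge c\,a^{1/4}|t|^{3/4}$ for $a\le|t|\le t_0$;*
- *$\psi\ge-o(\Lambda^{-1/2})$ elsewhere.*

*Proof for $D\ge3$.* Take $u_1=(1+o(1))k/\Lambda$ and put $f=\Phi*k$. Then $f'(1)=-\Lambda$, which gives the first two bounds.

For $R\le1$, write $f'(R)=\int_{\mathbb S}k(Re+\theta)\,e\cdot\theta\,d\theta$ with $e$ a unit vector, and pair each $\theta$ with its mirror image. The nearer of the two points has norm at most $\sqrt2$. Since $k$ decreases on $(0,\sqrt2]$ and is nonpositive beyond, $f'\le0$.

For $R\ge1$, note that $|\mathbb S|k\rho^d=q'(\rho)$, where $q=V_d(\rho^2(1-\rho^2/4))^{d/2}$ is invariant under $\rho\mapsto\rho^*=\sqrt{4-\rho^2}$. Hence

$$f(R)=\int_0^{\sqrt2}q'(\rho)\int_{c(\rho,R)}^{c(\rho^*,R)}w(c')\,dc'\,d\rho .$$

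The inner interval starts to the right of $\rho/2$. Its signed length is

$$\frac{\rho^*-\rho}{2R}\Big(1-\frac{R^2-1}{\rho\rho^*}\Big)\le\frac{\rho^*-\rho}2 .$$

As $w$ is nonincreasing on $[0,\infty)$, we get $f(R)\le f(1)$. We also get $f(1)>0$, and $f(R)\le0$ for $R\ge\sqrt3$. Periodization therefore preserves the signs, since the other images vanish for $|x|\le1+t_0$ and are nonpositive elsewhere.

*Proof for $D=2$.* Put $a'=a\log p$, and let $\tilde k$ be the restriction of $k$ to $a'\le\rho\le2-a'$. The two ends contribute $\frac2\pi\log\frac1{a'}$ and $\frac1\pi\log\frac1{a'}$ to $\|\tilde k\|^2$, so $\|\tilde k\|^2\sim\Lambda$. Take $u_1=(1+o(1))\tilde k/\Lambda$, minus its mean.

For $|R-1|\le a$ we have $c(\rho,R)-\rho/2=O(a/\rho)$, and hence $\langle\tilde k,k_R\rangle\sim\Lambda$.

For $a\le|t|\le t_0$, the product $\tilde kk_R$ is nonnegative except near $\rho=\sqrt2$, where it is bounded. It exceeds $c/\rho^2$ on $[\max(a',4|t|),1]$. So $\langle\tilde k,k_R\rangle\ge c\log(1/|t|)$, and

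$$\psi\ge c|t|\,\frac{\log(1/|t|)}{\log(1/a)}\ge c\,a^{1/4}|t|^{3/4}.$$

Elsewhere $|\psi|\le C/\Lambda$, because $k\in L^1$. Finally, $\tilde k\to k$ in $L^1$, $\int k=0$ and $\Phi*k(1)>0$, which gives $m_1<0$. ∎

### C. The cell problem

Let $\mathcal M$ be the completion of the admissible measures under $\|\cdot\|$. This norm is equivalent to the $H^{-D/2}$ norm. Thus $G$ maps $\mathcal M$ boundedly into $H^{D/2}_{\rm loc}$, and compactly into $C(Q_0)$.

The functions $G\nu+P$ are dense in $C(Q_0)$, because a measure that annihilates them all has zero norm. Since $\min_\Pi|s|>0$, problem (3) is strictly feasible.

Let $\zeta_j$ be the least number such that each of the $j^d$ subcubes of side $1/j$ contains obstacles of both signs with $|s|\le\zeta_j$. Its moments are bounded uniformly in $\lambda\ge1$. By the intermediate value theorem, every feasible pair satisfies

$$|G\nu+P|\le\|B\|_\infty+\zeta_j\quad\text{at some point of each subcube}. \tag{S6}$$

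For a fixed large $j_0$ this gives

$$\|P\|_\infty+\|h\|_\infty\le C(\|\nu\|+\|B\|_\infty+\zeta_{j_0}). \tag{S7}$$

The same bound holds if we keep only the obstacles with $|s|\le b$, for any $b\ge\zeta_{j_0}$. For large $b$ the discarded constraints are then satisfied automatically. So, locally uniformly in $B$, problem (3) is a finite quadratic programme.

Its optimal $\nu$ is unique and depends continuously on $B$. It is a finite sum of point masses on active obstacles, with signs $\operatorname{sgn}s$. Complementary slackness gives

$$-\langle\nu,B\rangle=\|\nu\|^2+S,\qquad S=\sum_{(z,s)\in\Pi}|\nu(\{z\})|\,|s|. \tag{S8}$$

Moreover, $e(\lambda)\to\infty$. Otherwise, couple the obstacle processes increasingly in $\lambda$. The minima stay bounded almost surely, and a weak limit gives $B=-G\nu-P\in H^1(Q_0)$, which is false.

Fix a small $\beta>0$. Let $0\le\chi\le1$ be smooth, supported inside $Q_0$ and equal to $1$ on $(1-2\beta)Q_0$, with $\bar\chi=\sqrt{1-\chi^2}$ smooth. Let $\tilde\nu\in\mathcal M$ be $\chi\nu$ with its moments cancelled by a combination of finitely many fixed smooth densities. Let $|\cdot|_*$ be the dual norm of $W^{\lfloor D/2\rfloor+1,\infty}(Q_0)$. With $\mathcal B$ a fixed large ball, set

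$$\mathcal R=|\nu|_*+|\tilde\nu|_*+\|P\|_\infty+\|G\tilde\nu-\chi(G\nu+P)\|_{H^{D/2}(\mathcal B)}+(\|\tilde\nu\|-\|\nu\|)_+ .$$

**Lemma 4.** *For each $\varepsilon>0$ there is $j$, independent of $\lambda$, such that every feasible pair satisfies $\mathcal R\le\varepsilon\|\nu\|+j(\|B\|_\infty+\zeta_j)$.*

*Proof.* We first show that $\mathcal R\to0$ if $\nu\rightharpoonup0$ and $P\to0$. For the first two terms, this follows from compact Sobolev embedding. Locally, $G$ is a pseudodifferential operator of order $-D$. Its commutators with $\chi$ and $\bar\chi$ have order $-D-1$, and are therefore compact from $\mathcal M$ to $H^{D/2}(\mathcal B)$. This handles the fourth term. It also gives

$$\|\tilde\nu\|^2+\|\nu'\|^2=\langle\nu,(\chi^2+\bar\chi^2)G\nu\rangle+o(1)=\|\nu\|^2+o(1),$$

where $\nu'$ is defined like $\tilde\nu$ with $\bar\chi$ in place of $\chi$. This handles the last term.

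Suppose the lemma fails for every $j$. By homogeneity, we obtain pairs $(\nu_j,P_j)$ with $\|\nu_j\|\le1$ and $\mathcal R>\varepsilon$, such that $|G\nu_j+P_j|\le1/j$ somewhere in each subcube of side $1/j$. The $P_j$ are bounded. Any weak limit point satisfies $G\nu+P=0$ on $Q_0$. Pairing with $\nu$ gives $\nu=0$, and then $P=0$. So $\mathcal R\to0$ along a subsequence, a contradiction. ∎

Call a cell *good* if $\|B\|_\infty+\|\nu\|_{TV}+\zeta_{j_0}\le T$, where $T$ is not an atom of the law of this sum. On good cells, $P$, $h$, $S$ and the heights of the active obstacles are bounded by $C_T$. Let $e_T$ and $s_T$ be the expectations of $\|\nu\|^2$ and $S$ restricted to good cells. Then $e_T\uparrow e(\lambda)$, and $s_T>0$ whenever $e_T>0$.

### D. Cells on the sphere

A *patch* $Q$ has a centre $\theta_Q\in\mathbb S$ and a chart $\pi_Q$. The point $\pi_Q(z)\in\mathbb S$ projects to $az$ in the tangent plane at $\theta_Q$, and $Q=\pi_Q(Q_0)$. Choose

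$$N_a\sim|\mathbb S|\,((1+2\beta)a)^{-d}$$

asymptotically equidistributed patches, at mutual distances at least $\beta a$. For $d=1$, space them equally. For $d\ge2$, use a cubic lattice in each piece of a partition of $\mathbb S$ into regular pieces of diameter about $\sqrt a$.

The cell of $Q$ has the field

$$B_Q(z)=\frac{Z(\pi_Qz)-Z(\theta_Q)}{\varsigma\sqrt a}.$$

A sample point $(1-t)\pi_Q(z)$ with $|t|\le a$ gives an obstacle $(z,s)$ with

$$s=(1+o(1))\frac{Mt}{\varsigma\sqrt a}.$$

The factor $1+o(1)$ absorbs the Jacobian, so that by (S3) the intensity is exactly $\lambda$. We complete $\Pi_Q$ by independent points beyond this range. For large $p$, these extra points are never active in a good cell.

By convergence of covariances and Kolmogorov's criterion, $B_Q$ converges in law to $B$ in $C(Q_0)$. The cross-covariance of two such fields is $O(a/\operatorname{dist})$, so they become independent when $\operatorname{dist}/a\to\infty$. By Sec. II.C, the restrictions of $\|\nu\|^2$ and $S$ to good cells are bounded, almost surely continuous functions of the field. Their means, and their products for distant patches, therefore converge accordingly.

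Let $(\nu_Q,P_Q)$ solve the cell problem on good cells, and be zero on the others. Put

$$\mu_Q=(\varsigma\sqrt a)^{-1}(\pi_Q)_*\nu_Q,\qquad\mu=\sum_Q\mu_Q .$$

Define $\tilde\mu_Q$ and $\tilde\mu$ in the same way from $\tilde\nu_Q$. By Lemma 4, for every $\varepsilon>0$,

$$\mathbb E\,\mathcal R_Q^2\le\varepsilon e_T+C_{\varepsilon,\beta}+o(1), \tag{S9}$$

with a constant independent of $\lambda$ and $T$.

**Lemma 5.** *The following hold for $\mu$, and likewise for $\tilde\mu$.*

*(a) $(\varsigma\sqrt a)^{-1}(\Gamma*\mu_Q)\circ\pi_Q-G\nu_Q\to0$ in $H^{D/2}(\mathcal B)$, uniformly.*

*(b) At points of $\mathbb S$ at distance $R\ge\beta a$ from $Q$, the tangential derivatives of order $j\le\lceil D/2\rceil$ satisfy*

$$a^j|\nabla^j\Gamma*\mu_Q|\le C_\beta\sqrt a\,|\nu_Q|_*(1+R/a)^{-D}.$$

*(c) On $\mathbb R^D$, $|\Gamma*\mu|=o(Ma)$ and $|\nabla\Gamma*\mu|=o(M)$.*

*Proof.* (a) The kernel $(\Gamma(\pi_Qz-\pi_Qz')-\Gamma(0))/(\varsigma^2a)+|z-z'|/2$ has $j$-th derivatives $o(1)|z-z'|^{1-j}$. Its dyadic piece at scale $2^{-i}$ has squared $H^{D/2}$ norm $o(1)2^{-i}$. The total variation of $\nu_Q$ is bounded, so (a) follows.

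(b) For two points of $\mathbb S$ at angle $\vartheta$, we have $\Gamma=V_d\int_\vartheta^\pi\cos^D(u/2)\,du$. Its derivatives of order $D+1$ on $\mathbb S\times\mathbb S$ are $O(\vartheta^{-D})$, including near antipodal pairs. Subtract the Taylor polynomial of degree $D-j$ in the chart of $Q$, which $\nu_Q$ annihilates.

(c) Let $R$ be the distance from $x$ to $Q$. Let $R'$ be the distance from $2$ to the set $\{|x-\theta|:\theta\in Q\}$. The kernel $\Gamma$ is singular only at $0$, with exponent $1$, and at $2$, with exponent $d/2+1$. Taylor expansion gives, for $i=0,1$,

$$|\nabla^i\Gamma*\mu_Q(x)|\le C_T\,a^{1/2-i}\Big[(1+R/a)^{-D}+a^{d/2}(1+R'/a)^{-3/2}\Big].$$

For $R_0\ge a$, the number of patches with $R'\le R_0$ is $O(a^{-d}R_0^{\min(1,d/2)})$. Summing over $Q$ gives $C_T\,a^{1-i}a^{-\max(1,d-1)/2}$. This is $o(Ma^{1-i})$, because $M\asymp a^{-d/2}\sqrt\Lambda$. ∎

Since $D>d$, the decay in (b) is summable over patches. Parts (a) and (b), Schur's test and (S9) give, for every $\eta>0$,

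$$\mathbb E\|\Phi*\mu\|^2,\ \ \mathbb E\|\Phi*\tilde\mu\|^2\ \le\ N_a\big((1+\eta)e_T+C_{\eta,\beta}+o(1)\big). \tag{S10}$$

### E. Lower bound on $\delta_p$

Write $\mu=\sum_xc_x\delta_{\theta(x)}$, where $x$ runs over the active sample points. Then $y(x)c_x\ge0$ and $\sum c_x=0$. Moreover, $|t(x)|\le C_T\delta$, where $\delta=\sqrt a/M=o(a)$.

Put $U=\Phi*\mu$ and $U'=\sum_xc_x(\Phi(\cdot-x)-\Phi(\cdot-\theta(x)))$. For any $m$, a feasible $u$ satisfies $\langle u,U+U'\rangle\ge-\sum c_xZ(x)$. Hence

$$\|u\|^2\ge-2\sum_xc_xZ(x)-\|U+U'\|^2. \tag{S11}$$

Replacing $Z(x)$ by $Z(\theta(x))$ costs $O(N_a\sqrt{\delta/a})=o(K)$ in expectation. By (S8), the first term therefore has mean $2N_a(e_T+s_T)+o(K)$.

We also have $\sum|c_xt(x)|=(1+o(1))\sum_QS_Q/M$. So Lemma 5(c) gives $\langle U,U'\rangle=o(K)$.

We claim that

$$\mathbb E\|U'\|^2=\Lambda\,(N_as_T/M)^2+o(K). \tag{S12}$$

Pairs of points in the same patch contribute $O(N_a\delta/a)=o(K)$. Consider points $x,x'$ in different patches. Their contribution is $|c_xt|\,|c_{x'}t'|$ times the average of $-\theta^{\mathsf T}\nabla^2\Gamma(\cdot)\theta'$ over differences of points on the two normal segments.

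For $D\ge3$, $|\nabla^2\Gamma(v)|\le C/|v|$, which is integrable on $\mathbb S$. Dominated convergence, the asymptotic independence of distant cells, and (S5) give (S12).

For $D=2$, at angle $\vartheta$,

$$\mathcal Q=\frac{\cos^3(\vartheta/2)}{\sin(\vartheta/2)}+\frac{\sin^3(\vartheta/2)}{\cos(\vartheta/2)}.$$

On the range $a\sqrt\Lambda\le\vartheta\le\pi-\sqrt a$, the segment average is $(1+o(1))\mathcal Q$, and the two cells are asymptotically independent. The integral of $\mathcal Q\,d\vartheta/\pi$ over this range is asymptotic to $\frac3\pi\log\frac1a\sim\Lambda$.

Smaller angles contribute $O(\sqrt\Lambda)$ to this integral. For $\pi-\vartheta\le\sqrt a$, we use that $\nabla\Gamma$ is Hölder-$\frac12$ away from the origin. These angles contribute $O(\sqrt{a/\delta})=O(\Lambda^{1/4})$. This proves (S12).

Now choose $a$ and $M$ to satisfy both (S3) and $M^2\sim\Lambda N_as_T$. Then (S10)–(S12) give

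$$\delta_p\ge\frac{M^2}\Lambda+N_a\big((1-\eta)e_T-C_{\eta,\beta}\big)-o(K).$$

By (S3), $a^{-d}=\lambda^{-\gamma}(\varsigma n/M)^\gamma$. Therefore

$$\delta_p\ge(1-o(1))\,K\!\left(\frac{(1-\eta)e_T-C_{\eta,\beta}}{(1+2\beta)^d\lambda^\gamma}\right), \tag{S13}$$

whenever the argument is positive. It is positive for large $\lambda$ and $T$, since $e(\lambda)\to\infty$.

### F. Upper bound on $\delta_p$

Fix the ratio $M^2/(\Lambda K)$ and a small $\eta$. Take $\beta=\eta^{6d+2}$, then $\lambda$ large, and then $T$ large. Constants without subscripts are independent of $\eta$, $\lambda$ and $T$.

We now also discard a patch if some sample point over it has $|t|\le a$ and $|Z(x)-Z(\theta)|>\eta M|t|$. This has probability $O(na^d/(\eta M)^2)=o(1)$. Bounds (S9) and (S10) are unaffected.

#### 1. Gluing the cell solutions

On $\mathbb S$, define the mismatch

$$F=\Gamma*\tilde\mu-\varsigma\sqrt a\sum_Q\big[\chi\,(G\nu_Q+P_Q)\big]\circ\pi_Q^{-1}.$$

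Use Lemma 5(a) near each patch and Lemma 5(b) away from it. Localizing at scale $a$ and applying Schur's test gives

$$\|F\|^2_{H^{D/2}(\mathbb S)}\le C_\beta\sum_Q\mathcal R_Q^2+o(K).$$

Lemma 5 also gives $\|F\|_\infty\le C_T\sqrt a$ and $\operatorname{Lip}F=o(M)$.

Extend $F$ by mollifying it at scale $|t|$ in charts, and cutting off beyond $|t|=t_0$. This standard extension $g_1$ satisfies

$$\|g_1\|_{\mathcal H}\le C\|F\|_{H^{D/2}},\qquad|g_1(x)-F(\theta)|\le o(M)\min(|t|,a)\quad\text{for }|t|\le t_0. \tag{S14}$$

#### 2. Removing the noise between the cells

Over a good patch put $\chi_Q(x)=\chi(z)\chi_\perp(t/a)$. Here $0\le\chi_\perp\le1$ is smooth, equals $1$ on $[-\frac12,\frac12]$, and is supported in $[-1,1]$. Set

$$Y=Z-\sum_{Q\text{ good}}\chi_Q\,\big(Z-Z(\theta_Q)\big).$$

This field is constant on each *core* $\{\chi_Q=1\}$. We approximate it within $\eta M\psi$ at the sample points with $|t|\le t_0$.

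Use a sufficiently smooth, compactly supported wavelet basis $(\varphi_I)$ of $\mathbb R^D$, normalized in the supremum norm. Write $\ell$ for the scale of $I$. Then $\|\sum c_I\varphi_I\|_{\mathcal H}^2\asymp\sum c_I^2/\ell$ [15]. Let $c_I$ be the coefficients of $Y$.

For a wavelet $I$, both $|c_I|$ and the absolute sum of all terms of scale $\le\ell$ at any point of its support are at most $C\ell^{1/4}$ times the Hölder-$\frac14$ seminorm of $Y$ near $I$. By the product rule and Gaussian Hölder estimates, this is at most $\xi_I\sqrt\ell$, where $\xi_I$ depends only on $Z$. All moments of $\xi_I$ are bounded by constants depending on $\beta$. For $\ell\le c_\beta a$, the bounds do not depend on $\beta$.

Let $g_2$ consist of the scaling-function terms meeting the shell $|t|\le t_0$, together with every wavelet term whose support contains a sample point $x$ of the shell with

$$\eta M\psi(x)<\xi_I\sqrt\ell .$$

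Considering the coarsest omitted term at a sample point, we get

$$|Y-g_2|\le\eta M\psi\quad\text{at all sample points with }|t|\le t_0. \tag{S15}$$

Define $\ell_0$ by $\ell_0^{d+1/2}=M/(\varsigma n)$. Then $\ell_0^{-d}\asymp K$ and $a^{-d}=\lambda^{-\gamma}\ell_0^{-d}$. Put $\ell_1=\eta^6\ell_0$. For large $\lambda$ we have $\ell_1\le c_\beta a$. The expected cost of the retained terms splits into four parts.

- *Scales $\ell<\ell_1$.* The sample is independent of $Z$. By Lemma 3, scale $\ell$ costs at most $Cn\sqrt\ell/(\eta M)$. The total is $O(\eta^2K)$.
- *Scales $\ell\ge\ell_1$, away from $\mathbb S$.* A term at distance $j\ell$ from $\mathbb S$, with $j\ge C$, is retained only if $\xi_I\ge c_{\eta,\lambda}\,j^{3/4}M\sqrt a$. Since $M\sqrt a\to\infty$, the total is $o(K)$.
- *Scales $\ell_1\le\ell\le c_\beta a$, within $C\ell$ of $\mathbb S$.* The coefficient vanishes if the support lies in a good core. By Cauchy–Schwarz, the total is at most $C\ell_1^{-d}(\beta+\mathbb P(\text{bad})^{1/2})$. This is $O(\eta^2K)$ for large $T$.
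- *The remaining terms.* They cost at most $C_\beta a^{-d}$, which is $O(\eta^2K)$ for large $\lambda$.

Hence $\mathbb E\|g_2\|_{\mathcal H}^2\le C\eta^2K$. If we discard all patches, the same estimates give $\mathbb E\|g_2\|_{\mathcal H}^2\le C_\eta K$.

We also need a crude bound. Outside an event of probability $O(p^{-3})$, the following hold, where "polylog" denotes a power of $\log p$:

- no sample point has $|t|<p^{-4}$, and $\|Z\|_\infty\le\log p$;
- $\xi_I\le\log p\,\log(C/\ell)$ for all $I$;
- the layer $|t|\le(\sqrt{\ell_0}/M)\log^4p$ contains at most $K\,$polylog sample points.

On this event only $O(\log p)$ scales occur, and at most $K\,$polylog terms are retained. Thus $g=-g_1-g_2$ satisfies

$$\|g\|_{\mathcal H}\le\sqrt K\,\text{polylog},\qquad\|g\|_2\le\text{polylog}. \tag{S16}$$

#### 3. Checking the constraints

Take $b=p^{-1/(8D)}$ in Lemma 2, and set

$$\tau=\max\big\{\eta\sqrt K,\ C_0(\|Z\|_\infty+\|\Phi*X_bg\|_\infty)\big\},$$

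$$u=(1+3\eta)Mu_1+\Phi*\tilde\mu+X_bg+\tau(\Phi-\phi_0),$$

$$m(\tau)=(1+3\eta)Mm_1-\tau\,(\Gamma(1)-\phi_0V_D).$$

The $\tau$ terms contribute $\tau(\Gamma(x)-\Gamma(1))$ to the input. This has the sign $y$, and modulus at least $c\tau$ for $|t|\ge t_0$. For large $C_0$, Lemma 3 and Lemma 5(c) show that all constraints with $|t|\ge t_0$ hold.

At a sample point with $|t|\le t_0$, the definitions of $F$ and $Y$, together with (S14) and Lemma 5(c), give

$$Z+\Gamma*\tilde\mu+g=\sum_{Q\text{ good}}\chi_Q\big[\varsigma\sqrt a\,h_Q(z)+Z(x)-Z(\theta)\big]+(Y-g_2)+o(M)\min(|t|,a).$$

Here we used that $\sqrt a\,(G\nu_Q+P_Q)=o(Ma)$ in the region where $\chi_\perp\ne1$.

By (3), $y\,\varsigma\sqrt a\,h_Q\ge-(1+o(1))M|t|$ wherever $\chi_Q\ne0$. With the discarding rule and (S15), $y$ times the right-hand side is at least $-(1+2\eta+o(1))M\psi$. The term $(1+3\eta)M\psi$ compensates for this. So $u$ is feasible with threshold $m(\tau)$.

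The threshold must be deterministic. Since $\Gamma(1)\ge2^{-D}V_D>\phi_0V_D$, the ratio $q=m(\eta\sqrt K)/m(\tau)$ lies in $(0,1]$. Let $u_0$ be the function of least norm with $\Phi*u_0=-Z$ on the sample. Given the sample, $\|u_0\|^2$ is chi-squared, with one degree of freedom per point. The function $qu+(1-q)u_0$ is feasible with the deterministic threshold $m(\eta\sqrt K)$.

By (S16) and Lemma 2, $q=1$ with probability $1-O(p^{-3})$. Therefore $\delta_p\le\mathbb E\|u\|^2+o(K)$.

#### 4. Conclusion

Lemma 2 gives $\mathbb E\tau^2\le\eta^2K+C\,\mathbb E\|g\|_{\mathcal H}^2+O(1)$. Running the construction with all patches discarded shows that $\delta_p=O(K)$. Then (S13) shows that $e(\lambda)\le C\lambda^\gamma$ for $\lambda\ge1$.

With this bound, (S9) and (S14) give $\mathbb E\|g_1\|_{\mathcal H}^2\le\eta^2K$ for large $\lambda$. The functions $u_1$ and $\Phi*\tilde\mu$ are orthogonal, because $\Phi*u_1$ is constant on $\mathbb S$ and $\tilde\mu$ has zero mass. Using (S10), we obtain for all large $\lambda$

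$$\delta_p\le\frac{M^2}\Lambda+|\mathbb S|\,\frac{e(\lambda)}{\lambda^\gamma}\Big(\frac{\varsigma n}M\Big)^\gamma+C\eta K+o(K). \tag{S17}$$

Let $e_-\le e_+$ be the lower and upper limits of $e(\lambda)/\lambda^\gamma$. Inequality (S13) gives $\liminf\delta_p/K>0$, and

$$\liminf\delta_p/K\ge e_+^{(2d+1)/(3d+1)}.$$

In (S17), take $\lambda$ along a sequence realizing $e_-$, let $\eta\to0$, and optimize $M^2/(\Lambda K)$. This gives

$$\limsup\delta_p/K\le e_-^{(2d+1)/(3d+1)}.$$

Hence $e_-=e_+=e_d\in(0,\infty)$ and $\delta_p\sim K(e_d)$. Substituting $n\sim\phi_0p/V_D$ in (S2) proves (5).

### G. The constant in the plane

Let $d=1$. Let $e^0(\lambda)$ be the expected minimum of $\int f'^2$ over $f\in H^1(Q_0)$, subject to (3) for $h=B+f$.

Projecting $f'$ off the affine functions writes $f=G\nu+P$ with $\|\nu\|^2\le\int f'^2$. So $e\le e^0$. Conversely, $\int_{Q_0}(G\nu+P)'^2\le(\|\nu\|+C\|P\|_\infty)^2$, and Lemma 4 gives $e^0\le(1+\varepsilon)e+C_\varepsilon$. Thus $e^0\sim e$.

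By Brownian scaling, we may work on $[0,\Theta]$ with $\Theta=(2\lambda)^{2/3}$ and obstacle intensity $\frac12$. The optimal $f$ is piecewise linear and is flat near both ends. Its slope jumps down only at active obstacles with $s>0$, and up only at active obstacles with $s<0$.

Fix $v>0$. Let $X$ follow $dX=dB+v\,dz$ between obstacles. At an obstacle $(z,s)$, replace $X$ by $\max(X,-s)$ if $s>0$, and by $\min(X,-s)$ if $s<0$. Start $X$ at $z=0$ from $+\infty$, as an increasing limit of finite starting points. Let $X^\leftarrow$ obey the same rules, run backwards from $-\infty$ at $z=\Theta$.

We claim that, for almost every $z$,

$$f'(z)>v\iff X(z)<X^\leftarrow(z). \tag{S18}$$

Between obstacles, $d(X-h)=(v-f')\,dz$. An obstacle moves $X$ towards $h$, never across it.

If $f'(z)>v$, the slope last rose above $v$ at an active obstacle with $s<0$. There $X\le h$, so $X(z)<h(z)$.

If $f'(z)\le v$, either the slope has been at most $v$ since the start, or it last fell to at most $v$ at an active obstacle with $s>0$. In both cases $X(z)\ge h(z)$.

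The backward argument gives the opposite inequalities for $X^\leftarrow$. This proves (S18).

The variables $X(z)$ and $-X^\leftarrow(z)$ are independent, and the second has the law of $X(\Theta-z)$. The dynamics preserves order. In each unit interval, all trajectories coalesce with probability bounded below: it suffices that the top one is brought below $1$ and then meets an obstacle with $s>0$. So the law of $X(z)$ decreases stochastically to a unique stationary law.

Probability mass crosses level $x$ towards the origin by jumps at rate $|x|/2$. The stationary distribution function $\mathcal F$ therefore solves, in the sense of distributions,

$$\mathcal F''-2v\mathcal F'+|x|\,(\mathbf 1_{x>0}-\mathcal F)=0 .$$

Put $\mathcal A(x)=\mathrm{Ai}(|x|+v^2)/\mathrm{Ai}(v^2)$ and $\omega=-\mathrm{Ai}'(v^2)/\mathrm{Ai}(v^2)$. The bounded $C^1$ solution is

$$\mathcal F=C_-e^{vx}\mathcal A\quad(x<0),\qquad1-\mathcal F=C_+e^{vx}\mathcal A\quad(x>0),\qquad C_\pm=\frac{\omega\pm v}{2\omega}.$$

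By (S18), $\mathbb P(f'(z)>v)$ is bounded by $q(v)=\int\mathcal F(-x)\,d\mathcal F(x)$, and converges to it far from both ends. Using $\int_0^\infty\mathcal A^2=\omega^2-v^2$, we find

$$q(v)=C_--2vC_+C_-\int_0^\infty\mathcal A^2=\frac{\omega-v}{2\omega}-\frac{v(\omega^2-v^2)^2}{2\omega^2}.$$

The Airy equation gives $d\omega/dv=2v(\omega^2-v^2)$. Hence $4q=-\frac d{dv}\big[(\omega-v)^2/\omega\big]$. The bracket is $O(v^{-5})$ at infinity. The symmetry $f'\to-f'$ and an integration by parts now give

$$\lim_{\lambda\to\infty}\frac{e^0}\Theta=4\int_0^\infty v\,q(v)\,dv=\int_0^\infty\frac{(\omega-v)^2}\omega\,dv=J .$$

So $e_1=2^{2/3}J$. Insert $|\mathbb S|=2\pi$, $\varsigma^2=4$, $n\sim\phi_0p/\pi$ and $\Lambda=\frac3{2\pi}\log p$ in (S2). This gives

$$\delta_p\sim\tfrac{16}3\sqrt\pi\,J^{3/4}\,(\phi_0p)^{1/2}(\log p)^{-1/4},$$

which is (4). Theorem 2 is proved. ∎
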